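# One Feedback and One Spare Dimension: A Sharp Criterion for Simulating Bounded Clocked Dynamics with Stable Analytic Circuits

Claude

*Autonomous unpublished manuscript*

**Maass, Joshi and Sontag proved that memoryless feedback enables a feedback linearizable circuit to simulate any equation $z^{(n)}=G(z,\dots,z^{(n-1)})+u$, and systems of such equations with one feedback per equation. We determine what a single feedback achieves without linearizability. Consider a real-analytic circuit with an exponentially stable rest state, and let $r$ be the dimension of the set of states reachable from rest. For $d\ge2$, one smooth scalar feedback suffices to simulate the bounded responses of every smooth $d$-dimensional system, with any number of bounded inputs, if and only if $r\ge d+1$. The simulation is exact for all time on clocked inputs, such as step functions with jumps on a prescribed grid, with a readout that sees the state and the current input. For inputs with bounded variation per unit time, and under small errors in the feedback, the target equation holds to any prescribed accuracy on every unit time interval. In this sense almost every network of $N\ge3$ tanh neurons is universal in dimension $N-1$. Exactness cannot be extended to all inputs: with one smooth feedback, almost no such network solves even one equation of the above form with $n\ge3$ exactly for all inputs.**

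## Author Summary

Feedback can turn a circuit that forgets its past into a general analog computer. The known proof needs a special algebraic structure, and it spends one feedback signal on each simulated equation. We show that almost all networks of three or more tanh neurons lack this structure. We also show that they can do without it, if the simulated quantities stay bounded and the inputs follow a clock. For a stable analytic circuit, only the number of dimensions that its input can reach matters. One dimension is used to keep time, and a single feedback can program all the others. Inputs that ignore the clock are processed approximately.

## Introduction

The main theorem of Maass, Joshi and Sontag [1] says that a fixed circuit can be programmed through a memoryless feedback and a memoryless readout. It applies to the class $S_n$ of globally feedback linearizable $n$-dimensional systems. Each of these can reproduce any scalar equation of order $n$ with an additive input. The theorem has two limitations. Feedback linearizability imposes involutivity conditions [2], and it is not generic even if dynamic feedback is allowed [3]. Moreover, a system of $k$ equations uses $k$ feedbacks, so the simulation of Turing machines in [1] uses several.

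The theorem has been applied to mass–spring systems [4], again through feedback linearization. Approximate linearization [5] covers more systems, but leaves error terms. Another line of research extends the embedding theorem of Takens [6] to driven reservoirs [7–9]. Its embedding results concern autonomous sources, and require genericity assumptions and about twice the dimension of the source. The recent universality theorem of [9] for continuous-time networks concerns fading-memory filters, with a network chosen for the filter. Closest in method are results on realizing prescribed maps by time-varying feedback, for driftless systems with several controls [10] and for linear systems [11,12]. None of these results decides which nonlinear circuits can be programmed by one time-invariant feedback.

We answer this question for real-analytic circuits with an exponentially stable rest state, and for bounded inputs and responses. Theorem 1 replaces feedback linearizability by a necessary and sufficient condition: the reachable set must have at least one more dimension than the target. The target is an arbitrary smooth system of dimension at least 2, and one feedback suffices regardless of the number of its equations and inputs. The simulation is exact on clocked inputs and approximate on inputs with bounded variation per unit time. Theorem 2 shows that, for almost all tanh networks, some restriction on the inputs is unavoidable.

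The theorems are stated and explained in Theoretical Analysis, and applied in Applications to Neural Network Models. All proofs are in Materials and Methods.

## Results

A *circuit* is a system

$$x'=f(x,v),\qquad x\in\mathbb R^N,\quad v\in\mathbb R,\tag{1}$$

where $f$ is real-analytic and $f(0,0)=0$. Its rest state $0$ is *exponentially stable* if all eigenvalues of $f_x(0,0)$ have negative real part. This is a local form of fading memory. The main examples are the networks

$$x'=-\Lambda x+\tanh(Ax+bv)\tag{2}$$

and

$$x'=-\Lambda x+\tanh(Ax)+bv,\tag{3}$$

where $\Lambda$ is a positive diagonal matrix and $\tanh$ acts componentwise. All statements about Equation 3 also hold with $b\tanh v$ in place of $bv$.

The targets in [1] are the equations

$$z^{(n)}=G(z,z',\dots,z^{(n-1)})+u.\tag{4}$$

We allow any smooth system

$$z'=F(z,u),\qquad z\in\mathbb R^d,\quad u\in\mathbb R^p.\tag{5}$$

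### Theoretical Analysis

A state is *reachable* if a piecewise continuous $v$ drives Equation 1 to it from rest. Let $r$ be the dimension of the space spanned at $0$ by the vector fields $f(\cdot,v)$, $v\in\mathbb R$, and their iterated Lie brackets. The reachable states lie in an $r$-dimensional manifold and contain an open subset of it [13,14]. We call $r$ the *reachable dimension*.

Given $\tau>0$ and a smooth vector field $S$ on $\mathbb R^p$, an input $u$ is *clocked* if $u'=S(u)$ on each interval $[k\tau,(k+1)\tau)$. The values $u(k\tau)$ at the ticks are arbitrary, and are not known to the circuit in advance. The choice $S=0$ gives step functions. A negative multiple of the identity gives exponentially filtered spike trains with spikes on the grid. Splines are included if their derivatives are supplied as further input channels.

With a feedback $K$ and a feedback error $e$, the closed loop is

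$$x'=f\big(x,K(x,u(t))+e(t)\big).\tag{6}$$

**Definition.** The circuit is *$d$-universal* if the following holds for every $p\ge1$, all smooth $F$ and $S$, and all $c,\tau,\varepsilon>0$. There exist a smooth scalar feedback $K(x,u)$, smooth readouts $H(x,u)$ and $h(x)$, a number $\eta>0$, and reachable states $E(z)$ with $h(E(z))=z$ for $|z|\le c$, with these two properties.

(a) Let $u$ be clocked with $|u|\le c$, and let $z$ solve Equation 5. Let $x$ solve Equation 6 with $e=0$ and $x(0)=E(z(0))$. For as long as $|z|\le c$, possibly forever,

$$H(x(t),u(t))=z(t),\qquad h(x(k\tau))=z(k\tau),\qquad |h(x(t))-z(t)|\le\varepsilon .$$

(b) Let $u$ satisfy $|u|\le c$ and have total variation at most $c$ on every interval of length 1. Let $e$ be measurable with $|e|\le\eta$, and let $x(0)=E(z_0)$. Then $y=h(x)$ satisfies

$$\Big|\,y(t)-y(s)-\int_s^tF(y,u)\,\Big|\le\varepsilon\tag{7}$$

whenever $0\le s\le t\le s+1$ and $|y|\le c$ on $[0,t]$.

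**Theorem 1.** *Let Equation 1 be a real-analytic circuit with reachable dimension $r$, and let $d\ge2$.*

*(i) If the rest state is exponentially stable and $r\ge d+1$, then the circuit is $d$-universal. The feedback can be chosen with $|K|\le\varepsilon$.*

*(ii) If $r\le d$, then the circuit is not $d$-universal. Property (a) fails already for $z'=u$ with constant inputs, even if $v$ is allowed to have up to $d-1$ components.*

Property (a) assumes no stability of the target, which may be chaotic or may hold analog values forever. The feedback has no access to time, so the circuit has to generate its own clock. For autonomous targets there is no input to restrict, and the simulation is exact without qualification on all solutions with $|z|\le c$.

Property (b) covers Lipschitz inputs and pulses with arbitrary timing and bounded rate. By Gronwall's inequality, it yields approximation of bounded solutions to any accuracy on any prescribed finite horizon. It also allows $K$ to be replaced by a sufficiently good uniform approximation.

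In [1] the circuit starts at rest and is initialized by an auxiliary input. The same can be done here, with a setup time that may exceed the one time unit used there (see Initialization).

The next result explains the restriction on inputs in (a).

**Theorem 2.** *Consider Equation 2 with the numbers $|b_i|$ nonzero and pairwise distinct, or Equation 3 with the numbers $|(Ab)_i|$ nonzero and pairwise distinct. Let $n\ge3$, let $G$ be smooth, and let $c,t_1>0$. There are no smooth $K(x,u)$ and $H(x,u)$ and no initial state $x_0$ such that, for every piecewise continuous $u:[0,t_1]\to[-c,c]$, the output $H(x,u)$ of the error-free closed loop started at $x_0$ solves Equation 4.*

The hypothesis holds for almost all weights, whatever the number of neurons. In particular, almost no network of the form of Equation 3 with $N\ge3$ belongs to $S_N$.

The **proof** of Theorem 1(i) begins with a small periodic orbit along which the linearized circuit is controllable. This idea comes from Coron's return method [16] and Sontag's nonsingular controls [17]. The position along the orbit is the clock, and the transversal displacement stores $z$. We divide the period into short windows. In each window we steer the circuit from the code of the current target state to the code of the next one, arriving exactly on time.

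The difficulty is that these steering trajectories may cross, and then no memoryless feedback produces them. Steering by means of the controllability Gramian avoids crossings if the prescribed map is close to the identity in coordinates that normalize the Gramian. For linear systems this is Brockett's argument [11], as corrected by Abdelgalil and Georgiou [12]. Here the normalizing coordinates differ greatly from one window to the next. We show that the same feedback can carry any such coordinate frame into the next one, in arbitrarily short time, while keeping the clock direction fixed. The steering estimates then become independent of the circuit.

### Applications to Neural Network Models

**Corollary 3.** *Let $N\ge3$. If the pair $(A-\Lambda,b)$ is controllable, which holds for almost all $(\Lambda,A,b)$, then the networks in Equations 2 and 3 are $(N-1)$-universal and not $N$-universal. No stability assumption is needed.*

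Controllability of the linearization is not necessary. Consider uncoupled neurons $x_i'=-x_i+\tanh(b_iv)$ with the $|b_i|$ nonzero and distinct. Their linearization at rest has a one-dimensional controllable subspace. But the vectors $f(0,v)$ span $\mathbb R^N$ by Lemma 8 below, so $r=N$ and Theorem 1 applies.

Building on Moore [23], Cardona, Miranda, Peralta-Salas and Presas [22] constructed a smooth area-preserving diffeomorphism of the disk that is the identity near the boundary and simulates a universal Turing machine.

**Corollary 4.** *Let $\varphi$ be a smooth area-preserving diffeomorphism of the disk that is the identity near the boundary, and let $\tau>0$. Consider a real-analytic circuit with exponentially stable rest state and $r\ge3$, or a network as in Corollary 3. There are a smooth feedback $K(x)$, a smooth readout $h$ and reachable states $E(z)$ such that $x(0)=E(z)$ implies $h(x(k\tau))=\varphi^k(z)$ for all $k\ge0$.*

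Thus, in the absence of noise, almost every network of three tanh neurons simulates a universal Turing machine with one feedback.

## Discussion

For analytic circuits with an exponentially stable rest state, the computational power of one feedback, in the sense of the Definition, is determined by the reachable dimension. For $r\ge3$, the largest $d$ for which the circuit is $d$-universal is $r-1$. Fewer than $d$ feedbacks can never make up for a missing dimension.

Theorem 1 does not contain the theorem of [1]. For circuits in $S_n$ and targets of the form of Equation 4, that theorem is exact for all inputs and permits unbounded responses. Theorem 1 enlarges the classes of circuits and targets, and reduces the number of feedbacks to one. Theorem 2 shows that exactness for all inputs must be given up on the larger class of circuits.

Our results are existence statements. The feedback is small, but its derivatives may be large, and the tolerance $\eta$ may be very small. Quantitative bounds remain open, as does the question of how such a feedback could be learned.

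## Materials and Methods

**Preliminaries.** We use three standard facts.

(F1) A family of analytic vector fields partitions the state space into connected, immersed analytic submanifolds, whose tangent spaces are the values of the Lie algebra generated by the family [13]. Let $L$ be the one through $0$ for the fields $f(\cdot,v)$. It has dimension $r$, is second countable, and contains all reachable states.

(F2) Suppose that the Lie algebra generated by a family of smooth vector fields on an $r$-manifold has full rank at $x_0$. Then there are fields $X_1,\dots,X_r$ in the family, and arbitrarily small positive times, at which the map $(t_1,\dots,t_r)\mapsto e^{t_rX_r}\circ\dots\circ e^{t_1X_1}(x_0)$ has rank $r$ ([14]; [15], Chapter 4).

(F3) A system $\zeta'=J(t)\zeta+g(t)w$ with continuous coefficients and fundamental matrix $\Psi$ is controllable on an interval if and only if the components of $\Psi^{-1}g$ are linearly independent there ([15], Chapter 3). The control can then be taken smooth and supported in the interior. The end state of Equation 1 has surjective derivative with respect to $v$ if and only if the linearization along the trajectory is controllable.

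**Proof of Theorem 1(ii).** Suppose that (a) holds for $F(z,u)=u$ and $S=0$, with $r\le d$ and $v\in\mathbb R^m$, $m<d$. Since $H(E(z),0)=z$, the restriction of $H(\cdot,0)$ to $L$ covers a ball in $\mathbb R^d$. By Sard's theorem, $r=d$ and this restriction has a regular value $z$ with $|z|<c$. At $x=E(z)$, the map $H_x(x,0)$ is therefore injective on $T_xL$.

Apply (a) to constant inputs and differentiate at $t=0$:

$$H_x(x,u)\,f\big(x,K(x,u)\big)=u\qquad(|u|\le c).$$

Since $f$ is tangent to $L$, the case $u=0$ gives $f(x,K(x,0))=0$. Differentiation in $u$ at $0$ then gives $H_xf_vK_u=I_d$. The left side has rank at most $m<d$, a contradiction. ∎

**Proof of Theorem 1(i).** *Reductions.* We may assume that $\varepsilon<1/6$.

We may also assume that $d=r-1$. Otherwise append variables with $\tilde z'=-\tilde z$ and $\tilde z(0)=0$, and replace $c$ by $c+1$. In (a) these variables vanish. In (b), Equation 7 gives $|\tilde y(t)|\le e^{-(t-s)}|\tilde y(s)|+2\varepsilon$ for $t-s\le1$, hence $|\tilde y|\le6\varepsilon<1$ throughout. So they can be discarded at the end.

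We multiply $F$ and $S$ by cutoff functions so that they have compact support and are unchanged for $|z|,|u|\le c$.

We work in analytic coordinates on a small neighborhood of $0$ in $L$, which is embedded in $\mathbb R^N$, and regard $x$ as a point of $\mathbb R^r$. The Jacobian at rest is the restriction of the original one to the invariant subspace $T_0L$, so it is stable. After a linear change of coordinates, there are $\mu,\rho>0$ and $0<\eta_0\le\varepsilon/2$ such that

$$\langle f_x(x,v)\zeta,\zeta\rangle\le-\mu|\zeta|^2,\qquad |f(0,v)|<\mu\rho\qquad(|x|\le\rho,\ |v|\le\eta_0).$$

For $|v|\le\eta_0$, the flow maps the ball $|x|\le\rho$ into its interior and contracts it at rate $\mu$. Hence each continuous $T$-periodic $v$ with $|v|<\eta_0$ has a unique $T$-periodic response $\gamma_v$ in the ball. By the implicit function theorem, $\gamma_v$ depends smoothly on $v$ in the supremum norm.

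*Construction of the clock.*

**Lemma 5.** *There are a multiple $T$ of $\tau$ and a $T$-periodic trigonometric polynomial $v^*$ with $|v^*|<\eta_0$ such that $\gamma=\gamma_{v^*}$ embeds the circle $\mathbb R/T\mathbb Z$, and the linearization along $\gamma$ is controllable on every interval.*

*Proof.* Brackets depend analytically on the control values. So the fields $f(\cdot,v)$ with $|v|<\eta_0$ already generate a Lie algebra of rank $r$ at $0$. Choose values $v_1,\dots,v_r$ and times $t_1,\dots,t_r$ by (F2).

Join the successive values $0,v_1,\dots,v_r,0$ by smooth monotone ramps of duration $\kappa$, and hold $v_i$ for time $t_i$. The flows along the ramps tend to the identity in $C^1$ as $\kappa\to0$. For small $\kappa$, the end state therefore still has rank $r$ as a function of $(t_1,\dots,t_r)$.

Precede this control by a wait at rest, so that its total duration is a constant $T_1$. The control now depends differentiably on the $t_i$ in the supremum norm. By the chain rule and (F3), the linearization along the resulting trajectory is controllable on $[0,T_1]$.

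Extend the control by zero up to a large multiple $T$ of $\tau$, and then periodically. The periodic response satisfies $|\gamma_v(0)|\le\rho e^{-\mu(T-T_1)}$. Controllability is an open condition, so for large $T$ the linearization along $\gamma_v$ is controllable on $[0,T]$. This persists when we replace $v$ by a nearby trigonometric polynomial. The coefficients $J=f_x(\gamma_v,v)$ and $g=f_v(\gamma_v,v)$ are then analytic, and (F3) gives controllability on every interval.

To obtain an embedding, consider

$$D(s,\sigma,w)=\int_0^1\gamma_{v+w}'(s+\lambda\sigma)\,d\lambda,\qquad 0\le s\le T,\quad0\le\sigma\le T/2.$$

The curve $\gamma_{v+w}$ is an embedding if $D(\cdot,\cdot,w)$ has no zero. Let $\zeta$ be the periodic solution of $\zeta'=J\zeta+gw$. The derivative of $D$ at $0$ in the direction $w$ is $(\zeta(s+\sigma)-\zeta(s))/\sigma$ for $\sigma>0$, and $\zeta'(s)$ for $\sigma=0$.

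In the first case, controllability lets us prescribe both values of $\zeta$. In the second case, we can prescribe $\zeta(s)$ with $w(s)=0$, and $\zeta'(s)=J(s)\zeta(s)$ with $J(s)$ invertible. So the derivative is onto at each $(s,\sigma)$.

By density and compactness, there is a finite-dimensional space $\mathcal P$ of trigonometric polynomials on which this derivative is onto for all $(s,\sigma)$. For small $w\in\mathcal P$, the zeros of $D$ lie in a manifold of dimension $\dim\mathcal P+2-r<\dim\mathcal P$. Its projection to $\mathcal P$ has measure zero. Take $v^*=v+w$ with a small $w$ outside this projection. Controllability on $[0,T]$ persists, and analyticity again extends it to every interval. ∎

From now on, $J$ and $g$ refer to $\gamma$ and $v^*$.

*Connecting frames.* For a curve $Z$ in $\mathbb R^d$, write $[Z]=(Z,Z',\dots,Z^{(d-1)})$. The next lemma uses the classical method of adding fast loops to a curve [18,19], followed by a convex integration step [20].

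**Lemma 6.** *Let $d\ge2$. Let $Y_0,Y_1:[0,1]\to\mathbb R^d$ be smooth, with $\det[Y_0']$ and $\det[Y_1']$ nowhere zero and of the same sign. There is a smooth $Y$, equal to $Y_0$ near $0$ and to $Y_1$ near $1$, with $\det[Y']$ nowhere zero.*

*Proof.* Let $Z_*$ have the components $\cos it$ and $\sin it$ for $1\le i\le d/2$, together with the constant 1 if $d$ is odd. These form a fundamental system of a linear differential equation. So $[Z_*]$ is invertible and $2\pi$-periodic.

Choose a smooth path $B(s)$, $0\le s\le1$, of invertible matrices, constant near its ends, with

$$B(0)[Z_*](0)=[Y_0'](1/3),\qquad B(1)[Z_*](0)=[Y_1'](2/3).$$

Since $d\ge2$, each component of $GL(d)$ can map a given nonzero vector to any other. So we can arrange that $B(s)Z_*(0)$ runs through the $2d$ signed coordinate vectors at $s=i/(2d+1)$, $1\le i\le2d$.

Let $k$ be a large multiple of $2d+1$, and put $\hat Z(t)=B(t/2\pi k)Z_*(t)$ on $[0,2\pi k]$. Then $[\hat Z]=B[Z_*]+O(1/k)$ is invertible, and $\hat Z$ passes through all signed coordinate vectors.

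Reparametrize $\hat Z$ over $[1/3,2/3]$ by an increasing diffeomorphism with slope 1 near the ends. This multiplies the determinant by a positive function. Attach $Y_0'$ on the left and $Y_1'$ on the right. The resulting curve is $C^{d-1}$. A $C^{d-1}$-small change near the two junctions gives a smooth curve $Z$ with $\det[Z]\ne0$.

Take nonnegative bump functions $\psi_1,\dots,\psi_{2d}$ of integral 1, concentrated near the times at which $Z$ equals the signed coordinate vectors. The vectors $\int\psi_iZ$ positively span $\mathbb R^d$. Hence some $\psi=1+\sum\lambda_i\psi_i$ with $\lambda_i\ge0$ satisfies $\int_0^1\psi Z=Y_1(1)-Y_0(0)$. Put $Y(t)=Y_0(0)+\int_0^t\psi Z$. This curve has the required ends, and $\det[Y']=\psi^d\det[Z]\neq0$. ∎

Number the coordinates of $\mathbb R^r$ from $0$ to $d$. Let $\mathcal G$ be the group of matrices $C$ with $\det C>0$ and $Ce_0=e_0$. The following is a time-varying version, with one column prescribed, of controllability on the matrices of positive determinant [12].

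**Lemma 7.** *Let $\hat\beta$ be an analytic curve in $\mathbb R^r$, $r\ge3$, with linearly independent components on an interval $I$. Let $C_0,C_1\in\mathcal G$. There is a smooth $C:I\to\mathcal G$, equal to $C_0$ near the left end and to $C_1$ near the right end, such that $C'$ is the product of $\hat\beta$ and a smooth row vector.*

*Proof.* We may shrink $I$, and extend $C$ by constants afterwards. The Wronskian of linearly independent analytic functions is not identically zero, so assume that it has no zero on $I$.

Choose a smooth row vector $\pi(t)$ with $\pi\hat\beta^{(i)}=0$ for $i\le r-2$ and $\pi\hat\beta^{(r-1)}\ne0$. Differentiation shows that $\pi^{(k)}\hat\beta^{(i)}$ vanishes for $k+i\le r-2$ and is nonzero for $k+i=r-1$. Thus the matrix $\Pi$ with rows $\pi,\pi',\dots,\pi^{(r-1)}$ is invertible.

In particular, $\pi e_0$ is not identically zero. Shrink $I$ again and divide $\pi$ by $\pi e_0$. The preceding properties are preserved, and now $\Pi e_0=e_0$.

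Write $\pi C_i=(1,Y_i^{\top})$. The rows of $\Pi C_i$ are the successive derivatives of this row, so $\det[Y_i']=\det\Pi\cdot\det C_i$. Lemma 6, transferred to $I$, gives a curve $Y$. Define $C$ by requiring that the rows of $\Pi C$ be $(1,Y^\top)$ and its first $r-1$ derivatives. Then $C$ has the required end values and lies in $\mathcal G$.

Each column $\zeta$ of $C$ satisfies $(\pi^{(k)}\zeta)'=\pi^{(k+1)}\zeta$, that is, $\pi^{(k)}\zeta'=0$, for $k\le r-2$. The common kernel of these $r-1$ rows is spanned by $\hat\beta$. So $\zeta'$ is a smooth multiple of $\hat\beta$. ∎

*Coordinates around the clock.* Let $\ell=\tau/m$ for a large integer $m$, and let $t_j=j\ell$. We call $[t_j,t_{j+1}]$ window $j$. We will choose $\ell$ first and a scale $\delta$ last. Constants in $O(\cdot)$ depend only on $F,S,c,d$. Constants in $O_\ell(\cdot)$ may depend on everything chosen before $\delta$.

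Put $k_0=(v^*)'\,\gamma'^{\top}/|\gamma'|^2$, so that $\gamma''=(J+gk_0)\gamma'$. Let $\Psi$ be a fundamental matrix of $J+gk_0$ with $\Psi e_0=\gamma'$. Then $\Psi(t+T)=\Psi(t)M$ for some $M\in\mathcal G$. Feedback preserves controllability. Hence the analytic curve $\hat\beta=\Psi^{-1}g$ has linearly independent components on every interval.

For each window in $[0,T]$, choose a nonzero smooth function $\chi_j\ge0$, supported in a closed interval $I_j$ in the interior of the window. Factor the positive definite matrix $\int\chi_j\hat\beta\hat\beta^\top$ as $UU^\top$, with $U$ upper triangular with positive diagonal. Put $C_j=U/U_{00}\in\mathcal G$, and divide $\chi_j$ by $U_{00}^2$.

Apply Lemma 7 in the gaps. This gives $C:[0,T]\to\mathcal G$ that equals the identity near $0$, equals $C_j$ on $I_j$, and equals $M^{-1}$ near $T$. The frame $\Psi C$ extends smoothly and $T$-periodically. Write it as $(\gamma',X)$, where $X$ has $d$ columns, and put $\beta=(\gamma',X)^{-1}g$. Extend the family $\chi_j$ periodically. For a smooth periodic row vector $W$, we then have

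$$X'=JX+gW,\qquad \int\chi_j\beta\beta^\top=I_r\quad\text{for all }j.\tag{8}$$

Write $\beta_0$ for the first component of $\beta$, and $\beta_*$ for the remaining $d$ components.

Since $\gamma$ is an embedding, for small $\delta>0$ the substitution

$$x=\gamma(\theta)+\delta X(\theta)y,\qquad v=v^*(\theta)+\delta W(\theta)y+\delta\omega\tag{9}$$

defines coordinates $\theta\in\mathbb R/T\mathbb Z$, $|y|<c+4$, on a tube around $\gamma$, and a new control $\omega$. Taylor expansion of Equation 1, together with Equation 8, gives

$$(\gamma'+\delta X'y)(\theta'-1)+\delta Xy'=\delta g\omega+O_\ell(\delta^2).$$

Hence

$$\theta'=1+\delta\beta_0(\theta)\omega+\delta^2R_0,\qquad y'=\beta_*(\theta)\omega+\delta R_*.\tag{10}$$

For $\omega$ in any fixed bounded range, the remainders are smooth in $(\theta,y,\omega,\delta)$ for $\delta$ near $0$. Multiply them by a cutoff function of $y$ that equals 1 for $|y|\le c+2$ and $0$ for $|y|\ge c+3$. Equation 10 is then defined for all $y\in\mathbb R^d$, and it describes the circuit where $|y|\le c+2$.

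*Construction of the feedback.* Consider a solution of the joint system

$$z'=F(z,u),\qquad u'=S(u)\tag{11}$$

on window $j$. Let $z_j$ and $z_{j+1}$ be the values of $z$ at the ends of the window. Start Equation 10 at $(\theta,y)=(t_j,z_j)$ at time $t_j$, with the control

$$\omega(t)=\chi_j(t)\beta(t)^\top\alpha,\qquad\alpha\in\mathbb R^r.$$

Substitute $\theta=t+\delta\xi$. The equation becomes

$$(\xi,y)'=\beta(t+\delta\xi)\,\omega+\delta(R_0,R_*),$$

which is smooth also at $\delta=0$. At $\delta=0$, Equation 8 shows that the end value of $(\xi,y)$ is $(0,z_j)+\alpha$. By the implicit function theorem, for small $\delta$ there is a coefficient

$$\alpha=(0,z_{j+1}-z_j)+O_\ell(\delta),\tag{12}$$

smooth in $(z_j,z_{j+1},\delta)$, for which the solution ends exactly at $(\theta,y)=(t_{j+1},z_{j+1})$. This holds uniformly, because $F$, $S$ and the remainders are cut off outside compact sets and the construction is periodic in $j$.

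Given $(t,z,u)$ with $t$ in window $j$, apply this construction to the solution of Equation 11 that passes through $(z,u)$ at time $t$. Define

$$\Phi_\delta(t,z,u)=(\theta(t),y(t),u),\qquad\Omega_\delta(t,z,u)=\omega(t).$$

These maps are smooth across $t=t_j$. Indeed, on both sides of $t_j$ we have $\omega=0$, and $(\theta,y)$ is the solution of Equation 10 that passes at time $t_j$ through $(t_j,z_j)$. So the same formula applies on both sides. Also, $\Phi_\delta$ commutes with the shift of its first argument by $T$, and $\Omega_\delta$ is $T$-periodic.

We claim that $\Phi_\delta$ is a diffeomorphism. At $\delta=0$,

$$\Phi_0(t,z,u)=\big(t,\ z_j+Q_j(t)(z_{j+1}-z_j),\ u\big),\qquad Q_j(t)=\int_{t_j}^t\chi_j\beta_*\beta_*^\top .$$

By Equation 8, the symmetric matrix $Q_j(t)$ lies between $0$ and $I_d$, so $\|Q_j(t)\|\le1$. The functions $z_j-z$ and $z_{j+1}-z$, and their $z$-derivatives, are $O(\ell)$. Hence the middle component of $\Phi_0$ is $z+O(\ell)$, and its $z$-derivative is $I_d+O(\ell)$. These constants do not depend on the circuit or on the frame.

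For small $\ell$, it follows that $\Phi_0$ is a diffeomorphism of $\mathbb R^{1+d+p}$ whose inverse has bounded derivative. Since $\Phi_\delta-\Phi_0=O_\ell(\delta)$ uniformly in $C^1$, the map $\Phi_\delta\circ\Phi_0^{-1}$ is uniformly $C^1$-close to the identity for small $\delta$. This proves the claim.

Put $\hat\omega=\Omega_\delta\circ\Phi_\delta^{-1}$. On the tube $|y|\le c+2$, define

$$K=v^*(\theta)+\delta W(\theta)y+\delta\hat\omega(\theta,y,u),\qquad h=y,$$

and let $H$ be the $z$-component of $\Phi_\delta^{-1}(\theta,y,u)$. Put $E(z)=\gamma(0)+\delta X(0)z$.

For small $\delta$ we have $|K|\le\eta_0+O_\ell(\delta)<\varepsilon$. The tube is a compact subset of an embedded submanifold of $\mathbb R^N$. So $K$, $H$ and $h$ extend smoothly to all states, with $|K|\le\varepsilon$. By uniqueness, solutions computed in the tube are the solutions of Equation 6.

*Verification of (a).* Every tick is one of the times $t_j$. So for a clocked input, $(z(t),u(t))$ solves Equation 11 on each window. Define $\theta(t)$ and $y(t)$ by

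$$(\theta(t),y(t),u(t))=\Phi_\delta(t,z(t),u(t)).$$

On each window this solves Equation 10, with $\omega=\Omega_\delta(t,z,u)=\hat\omega(\theta,y,u)$. At time $t_j$, the pair $(\theta,y)$ equals $(t_j,z(t_j))$, whatever the value of $u$. It is therefore continuous at the jumps of $u$.

Moreover, $|y-z|\le O(\ell)+O_\ell(\delta)\le\varepsilon$ for small $\ell$ and $\delta$. So the curve stays in the tube, and it is the closed-loop solution that starts at $E(z(0))$. The three assertions of (a) follow.

*Verification of (b).* Take $\eta=\delta^2$. The closed loop is Equation 10 with $\omega=\hat\omega(\theta,y,u)+e/\delta$.

The point $\Phi_\delta^{-1}(\theta,y,u)$ has first component $\theta+O_\ell(\delta)$ and second component $y+O(\ell)+O_\ell(\delta)$. The corresponding solution of Equation 11 therefore has

$$z_{j+1}-z_j=\ell F(y,u)+O(\ell^2)+O_\ell(\delta).$$

The functions $\chi_j$ vanish near the ends of the windows. By Equation 12, while $\theta$ lies in window $j$,

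$$\theta'=1+O_\ell(\delta),\qquad y'=P_j(\theta)\big(\ell F(y,u)+O(\ell^2)\big)+O_\ell(\delta),$$

where $P_j=\chi_j\beta_*\beta_*^\top$. Equation 8 gives $\int P_j=I_d$ and $\int\|P_j\|=d$.

Choose $\delta$ so small that all terms $O_\ell(\delta)$ in this argument are at most $\ell^2$. Let $s_j$ be the time at which $\theta=t_j$, so that $s_{j+1}-s_j=\ell+O(\ell^2)$. Let $V_j$ be the variation of $u$ on $[s_j,s_{j+1}]$. On this interval $y$ changes by $O(\ell)$, and hence $F(y,u)$ changes by $O(\ell+V_j)$. Consequently, both

$$y(s_{j+1})-y(s_j)\qquad\text{and}\qquad\int_{s_j}^{s_{j+1}}F(y,u)$$

equal $\ell F(y(s_j),u(s_j))+O(\ell^2+\ell V_j)$.

An interval of length at most 1 contains $O(1/\ell)$ complete intervals $[s_j,s_{j+1}]$, and their $V_j$ sum to at most $c$. The at most two incomplete intervals contribute $O(\ell)$. So the left side of Equation 7 is $O(\ell)$, which is at most $\varepsilon$ for small $\ell$.

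*Initialization.* The linearization along $\gamma$ is controllable. By the implicit function theorem, $\gamma(0)$ has a neighborhood $\mathcal N$ in $L$ such that any point of $\mathcal N$ can be steered to any other in time $T$, with $|v|<\eta_0$. By contraction, the control $v^*$ drives the rest state into $\mathcal N$ after a whole number of periods. The set $\mathcal N$ does not depend on $\delta$, so it contains all $E(z)$, $|z|\le c$, for small $\delta$. These states are therefore reachable at a common time $t_0$, which is a multiple of $\tau$. This completes the proof. ∎

To initialize through the input channel as in [1], modify $K$ for $|u|>c+1$, using a cutoff, so that $K(x,u)=u_1-c-3$ when $|u_1-c-3|\le\eta_0$. An auxiliary input supported in $[0,t_0]$ can then apply the steering control just described.

**Proof of Theorem 2.** We use a form of the independence property of Albertini and Sontag [21].

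**Lemma 8.** *Let $p_i,q_i,w_i$ be real, with the $|q_i|$ nonzero and distinct. If $\sum_iw_i\tanh(p_i+q_is)$ is affine in $s$ on an interval, then all $w_i$ vanish.*

*Proof.* The identity extends to complex $s$. Among the terms with $w_i\ne0$, the one with the largest $|q_i|$ has a pole at distance $\pi/(2|q_i|)$ from the real axis. The poles of all other terms are farther away, so this pole cannot cancel. ∎

Suppose that $K$, $H$ and $x_0$ exist. Call a state *attainable* if the closed loop reaches it at some time in $(0,t_1)$ under an input as in the theorem. The output $y$ solves Equation 4 with $n\ge3$, so it is $C^2$ even where $u$ jumps. Continuity of $y$ shows that $H(x,u)=H(x,0)$ for attainable $x$ and $|u|\le c$. Thus $y=h(x)$ with $h=H(\cdot,0)$.

Suppose that $K(x,\cdot)$ were constant on $[-c,c]$ at every attainable state. Then the inputs $0$ and $c$ would give the same output, which contradicts Equation 4. So $K_u(x_1,u_1)\ne0$ for some attainable $x_1$ and some $|u_1|<c$.

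By the implicit function theorem, there are a neighborhood $O_1$ of $x_1$ and an open interval $V$ such that $K(x,u)=v$ has a smooth solution $u(x,v)\in(-c,c)$ on $O_1\times V$. Hence we can apply any piecewise constant $v$ with values in $V$, for a short time, from any attainable state in $O_1$.

We now find an attainable state $\bar x$ such that $Dh$ vanishes at all attainable states near $\bar x$.

For Equation 2, continuity of $y'$ shows that $Dh(x)f(x,v)$ is independent of $v\in V$ at each attainable $x\in O_1$. Lemma 8 gives $Dh(x)=0$, and we take $\bar x=x_1$.

For Equation 3, write $f=f_0+bv$, and let $\partial_b$ denote differentiation in the direction $b$. (For the variant with $b\tanh v$, absorb $\tanh$ into $K$.) The fields $f_0+bv$, $v\in V$, generate a Lie algebra that contains $b$, $f_0$ and all $\partial_b^kf_0$.

The vectors $\partial_b^kf_0(x)$, $k\ge2$, span $\mathbb R^N$ at every $x$. Indeed, if a covector $w$ annihilates them all, then $\sum_iw_i\tanh((Ax)_i+s(Ab)_i)$ is affine in $s$, and Lemma 8 gives $w=0$. By (F2), there is a nonempty open set $O\subset O_1$ of attainable states.

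On $O$, continuity of $y'$ gives $\partial_bh=0$, so that $y'=Dh\,f_0$. Continuity of $y''$ then gives $\partial_b(Dh\,f_0)=0$. Since $\partial_bDh=0$, we obtain $Dh\,\partial_b^kf_0=0$ for all $k\ge1$. Hence $Dh=0$ on $O$, and we take any $\bar x\in O$.

In both cases, continue from $\bar x$ with any constant input $u\in[-c,c]$. The output is constant for a short time, so Equation 4 gives $0=G(h(\bar x),0,\dots,0)+u$. This cannot hold for two different values of $u$. ∎

**Proofs of the corollaries.** *Corollary 3.* The linearization of each network at rest is $(A-\Lambda,b)$. The determinant of its controllability matrix is a polynomial in the parameters. It is nonzero when $A=0$, the entries of $\Lambda$ are distinct and all $b_i\neq0$, and hence it is nonzero almost everywhere.

For a controllable pair, pole placement ([15], Chapter 5) gives a row vector $k$ such that $A-\Lambda+bk$ is stable. The analytic circuit $x'=f(x,kx+v)$ has an exponentially stable rest state and a controllable linearization, so its reachable dimension is $N$. Apply Theorem 1(i) to it, and add $kx$ to the resulting feedback. Theorem 1(ii) excludes $d=N$. ∎

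*Corollary 4.* The map $\varphi$ is the time-$\tau$ map of a smooth vector field $F(t,z)$ that is supported in the disk and $\tau$-periodic in $t$ ([22], proof of Theorem 4.1). The construction of the feedback and the verification of (a) apply unchanged to such a field. They use only that the flow over a window is $O(\ell)$-close to the identity in $C^1$, and that it is $T$-periodic. Take $d=2$, and evaluate $h$ at the ticks. For the networks of Corollary 3, first stabilize the rest state as above. ∎
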